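\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Distributive relaxation for the MAC scheme with no-slip walls:\\ smoothing property and V-cycle convergence\\ with sufficiently many sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Fourier analysis of distributive relaxation for the Stokes equations rests on the commutation of the Laplacian with the gradient. Commutation fails at a no-slip wall, and measured convergence factors are then worse than predicted. In this work, we analyze distributive relaxation for the staggered finite-difference scheme with the walls included. For weighted Jacobi we find a wall mode that, for long waves, decays at half the predicted rate. We then prove a smoothing property with rate $1/\nu$ after $\nu$ sweeps, with no assumption on the commutator. It holds for symmetric velocity smoothers, used also in the distribution step, under an explicit damping condition. For smoothers that also satisfy a consistency condition, the V-cycle converges uniformly in the number of levels once $\nu$ exceeds a level-independent threshold. This holds on every grid-aligned Lipschitz polygon or polyhedron, convex or not, for every integer coarsening factor, and without extra boundary relaxation. The theory covers distributive weighted Jacobi and, in two dimensions and with a boundary closure specified here, mass-based distributive relaxation at its optimal parameters for coarsening by two or three.
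\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}

This paper concerns multigrid methods for the marker and cell (MAC) discretization of the Stokes equations with no-slip boundary conditions. One of the oldest and cheapest smoothers for this problem is the distributive relaxation of Brandt and Dinar \cite{BD}. A change of variables makes the Stokes operator block triangular, with Laplacians on the diagonal, and each Laplacian is relaxed by a scalar smoother. Local Fourier analysis (LFA) then gives the system the smoothing factor of the scalar problem. In this way, He and MacLachlan \cite{HM18} optimized distributive weighted-Jacobi relaxation. He obtained the factors $\frac13$ for standard coarsening \cite{He21} and $\frac{17}{47}$ for coarsening by three \cite{He22} for a mass-based variant, called $Q$-DR.

However, the transformed operator is triangular only if the discrete Laplacian commutes with the discrete gradient. At a no-slip wall the commutator has entries of size $h^{-3}$, as large as the two products that form it. Experiments show a corresponding loss. For $Q$-DR with one sweep, \cite{He22} reports an LFA two-grid factor of $0.387$, but measured factors of $0.525$ for two grids and $0.797$ for the V-cycle, and suggests that extra relaxation near the boundary might be needed. Degradation is also reported in \cite{NW,HM18,HM19}. LFA cannot say whether this loss stays bounded as levels are added. It cannot even say whether the relaxation is stable on a bounded domain at the parameters it recommends.

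In the literature, Wittum \cite{Wi} gave a convergence theory for transforming smoothers, which starts from the triangular form of the transformed system, and applied it to distributive Gauss--Seidel. Transformed systems and modified distributions are studied in \cite{BVZ,WC}. Smoothing properties, and hence two-grid and W-cycle bounds, are known for Braess--Sarazin and Uzawa relaxation \cite{BS,JRWZ}, and for a finite element smoother of distributive type \cite{Ol}. Brenner, Li and Sung \cite{BLS} removed the assumption of full regularity for a W-cycle with block-preconditioned smoothers. Chen \cite{Ch} treated the V-cycle with Schwarz smoothers on nested divergence-free spaces. With rediscretized coarse operators, a V-cycle bound is not an automatic consequence of the usual multigrid hypotheses; see \cite{Wo}. To our knowledge, no V-cycle bound is available for the Brandt--Dinar distribution with no-slip walls.

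The main contribution of this work is such a bound, together with the smoothing theory behind it. We prove three results.
\begin{enumerate}
\item The commutator is not a lower-order term. On a half-plane, distributive weighted Jacobi has an explicit wall mode whose decay rate, for long waves, is half the LFA rate (Theorem \ref{thm:wall}).
\item The commutator need not be small. For every symmetric positive definite velocity smoother that satisfies an explicit damping condition, distributive relaxation in the form of Definition \ref{def:DR} has the smoothing property with rate $1/\nu$ (Theorem \ref{thm:smooth}).
\item If the velocity smoother is also consistent, the V-cycle contracts in the energy norm by a factor $c\nu^{-s}$ for all $\nu\ge\nu_0$, with $c$, $s>0$ and $\nu_0$ independent of the number of levels (Theorem \ref{thm:main}). The domain may be any grid-aligned Lipschitz polygon or polyhedron, and the coarsening factor any integer.
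\end{enumerate}
The damping condition admits the values of the parameters used for $Q$-DR in \cite{He22}. For weighted Jacobi, Definition \ref{def:DR} is the classical scheme. For $Q$-DR, it fixes a boundary closure of the stencils given in \cite{He22}. We do not compute $\nu_0$, and we do not treat one-directional Gauss--Seidel sweeps.

The key observation is that the evolution equation underlying distributive relaxation dissipates the $L^2\times H^{-1}$ norm, whatever the commutator is. A second argument, similar to the circle criterion of control theory, carries this over to the large steps used in practice. Several other tools are borrowed. Fractional norms of this type are used for Stokes multigrid in \cite{BLS}, and an inf-sup condition in two norms at once appears in \cite{MSW}. Power bounds follow from resolvent bounds as in \cite{NZ}, and our comparison with a semigroup is a nonsmooth-data error estimate in the style of \cite{Th}. Writing the V-cycle as a sum over levels is the starting point of Brenner's additive theory \cite{Br}.

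Section \ref{sec:disc} describes the discretization and the multigrid cycle. Section \ref{sec:smooth} contains the smoothing analysis, and Section \ref{sec:mg} the convergence proof. Section \ref{sec:concl} concludes. The finite element estimates needed in Section \ref{sec:mg} are proved in the Appendix.

%=====================================================================
\section{Discretization}\label{sec:disc}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain whose closure is a union of cells of a uniform Cartesian grid of mesh size $h_0$. We consider
\begin{equation*}
-\Delta u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation*}
Fix an integer coarsening factor $n\ge2$, and let $h_k=n^{-k}h_0$. The level index is omitted when only one grid is involved.

The velocity component $u_i$ is stored at those centers of faces normal to $e_i$ that lie in $\Omega$. The pressure is stored at cell centers and has mean zero. These grid functions form the space $X_h=V_h\times W_h$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm with weight $h^d$, and transposes refer to this inner product. The MAC operator is
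\begin{equation*}
L=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix},\qquad A=\sum_{j=1}^dA_j,\qquad
(A_ju)(a)=\frac{2u(a)-u(a+he_j)-u(a-he_j)}{h^2},
\end{equation*}
where $-B$ is the staggered divergence. The no-slip condition is imposed in the usual way: $u(a\pm he_j)$ is replaced by $0$ if that point lies on $\partial\Omega$, and by $-u(a)$ if it lies outside $\overline\Omega$.

Let $\nabla_h\bar u$ collect the first difference quotients of the extension $\bar u$ of $u$ by zero. Then
\begin{equation}\label{eq:basic}
\|Bu\|^2\le\|\nabla_h\bar u\|^2\le(Au,u)\le2\|\nabla_h\bar u\|^2,\qquad 0\le h^2A_j\le4I .
\end{equation}
The first inequality follows by Fourier transform. The next two hold because each reflected value adds to $\|\nabla_h\bar u\|^2$ a second copy of one of its terms. The bounds on $A_j$ follow from Gershgorin's theorem. For $x=(u,p)$, the energy norm is given by
\begin{equation*}
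\|x\|_E^2=\|u\|_A^2+\|p\|^2,\qquad\|u\|_A^2=(Au,u).
\end{equation*}

The prolongation $P_k:X_{k-1}\to X_k$ acts on each component by multilinear interpolation, and the mean of the pressure is then removed. Within a fixed number of cells of $\partial\Omega$ its stencils are arbitrary, provided that their widths and coefficients are bounded independently of $k$. The restriction is $P_k^T$, and the coarse operators are rediscretized. For $d=2$ and $n=3$, this is the pair denoted by $(P_{h,25},P_{h,25}^T/9)$ in \cite{He22}.

Let $S_k$ be the error-propagation operator of one relaxation sweep. With $\nu$ pre- and $\nu$ postsmoothing sweeps, the multigrid error operator is defined by $E_0=0$ and
\begin{equation}\label{eq:cycle}
E_k=S_k^\nu\bigl(I-P_k(I-E_{k-1}^{\,\iota})\Theta_k\bigr)S_k^\nu,\qquad \Theta_k=L_{k-1}^{-1}P_k^TL_k,
\end{equation}
where $\iota=1$ for the V-cycle and $\iota=2$ for the W-cycle.

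%=====================================================================
\section{Smoothing analysis}\label{sec:smooth}

\subsection{Distributive relaxation on a bounded domain}

Let $A_p=BB^T$ be the cell-centered Neumann Laplacian. The distribution matrix of \cite{BD} and the transformed operator are
\begin{equation*}
\cP=\begin{pmatrix}I&B^T\\0&-A_p\end{pmatrix},\qquad
L\cP=\begin{pmatrix}A&AB^T-B^TA_p\\B&A_p\end{pmatrix}.
\end{equation*}
One drops the commutator in the upper right corner and chooses smoothers $R$ and $R_p$ for $A$ and $A_p$. For a residual $(f,g)$, the update is $\cP(Rf,R_p\tilde g)$, where $\tilde g=g-\omega^{-1}BRf$. Here $\omega$ is the outer damping parameter, which has also been absorbed into $R$ and $R_p$. In the notation of \cite{He22}, $Q$-DR has $\omega=\omega_D$, and both smoothers are $\omega_D/\alpha_D$ times the mass stencil
\begin{equation}\label{eq:mass}
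\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
\end{equation}
If $R$ and $R_p$ have the same stencil, then $B^TR_p=RB^T$ away from the boundary. We close the scheme by using $RB^T$ everywhere.

\begin{definition}\label{def:DR}
Let $R$ be symmetric positive definite on $V_h$, let $\omega>0$, and set $\gamma=1/\omega$ and $C=BRB^T$. For a residual $(f,g)$, one sweep of distributive relaxation adds the update
\begin{equation}\label{eq:update}
\delta u=Rf+RB^T\tilde g,\qquad \delta p=-C\tilde g,\qquad\text{where }\tilde g=g-\gamma BRf .
\end{equation}
\end{definition}

For $R=\tau h^2I$, this is exactly distributive weighted Jacobi, with the interior diagonal used at all points. For the stencil \eqref{eq:mass}, it agrees with $Q$-DR outside a strip of fixed width in cells. It involves no boundary solve and no additional sweep.

Solving \eqref{eq:update} for $(f,g)$ shows that $S=I-M^{-1}L$ with $M=M_0+\gamma M_1$, where, for $x=(u,p)$ and $y=(v,q)$,
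\begin{equation}\label{eq:M}
(M_0x,y)=(R^{-1}u,v)+(C^{-1}p,Bv-q),\qquad (M_1x,y)=(Bu+p,q).
\end{equation}

\subsection{A slow mode at the wall}

We first compute the effect of one wall on weighted Jacobi. Let $\theta$ be the frequency along the wall, and let $\kappa=4\sin^2(\theta/2)$. All LFA amplification factors with this tangential frequency are at most $1-\tau\kappa$.

\begin{theorem}\label{thm:wall}
Consider the half-plane $x_2>0$ with $R=\tau h^2I$, $\omega=1$ and $0<\tau\kappa<1$. Let $\mu$ be the positive root of
\begin{equation}\label{eq:disp}
\mu(\mu+4)=2\kappa z,\qquad z=1-\tau\kappa+\tau\mu .
\end{equation}
Then $z$ is an eigenvalue of $S$, with an eigenfunction that has tangential frequency $\theta$ and decays exponentially away from the wall. Moreover,
\begin{equation*}
1-\tau\kappa<z<1-\frac{\tau\kappa}{2},\qquad \lim_{\theta\to0}\frac{1-z}{\tau\kappa}=\frac12 .
\end{equation*}
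\end{theorem}

For coarsening by three, the high-frequency range of the symbol of $h^2A$ is $[1,8]$. The optimal choice is therefore $\tau=\frac29$, with LFA smoothing factor $\frac79\approx0.778$. At the high frequency $\theta=\frac\pi3$, the wall mode has $z=(31+2\sqrt{382})/81\approx0.865$.

\begin{proof}
Take $h=1$ and number the rows of cells by $j\ge0$. In the variables $x=\cP(w,\phi)$, the equation $Sx=zx$ holds if
\begin{equation*}
(\mu-\kappa+A)w+(AB^T-B^TA_p)\phi=0,\qquad(\mu-\kappa+A_p)\phi=-zBw .
\end{equation*}
The commutator vanishes except in the tangential component in row $0$, where it equals $2i\xi\phi_0$ with $\xi=2\sin(\theta/2)$. Define $\varrho\in(0,1)$ by $\varrho+\varrho^{-1}=2+\mu$, and set
\begin{equation*}
w=(\varrho^j,0)\,e^{i\theta x_1},\qquad\phi=(a+bj)\varrho^je^{i\theta x_1}.
\end{equation*}
The equation for $w$ holds for $j\ge1$. The equation for $\phi$, its Neumann condition $\phi_{-1}=\phi_0$, and the equation for $w$ in row $0$ become
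\begin{equation*}
b(\varrho^{-1}-\varrho)=i\xi z,\qquad a(1-\varrho)=b,\qquad 1+\varrho^{-1}+2i\xi a=0 .
\end{equation*}
These are solvable exactly when $(\varrho^{-1}-\varrho)^2=2\kappa z$, which is \eqref{eq:disp}. The quadratic $\mu(\mu+4)-2\kappa z$ is negative at $\mu=0$ and positive at $\mu=\kappa/2$. Hence $0<\mu<\kappa/2$, and \eqref{eq:disp} gives $\mu/\kappa\to\frac12$.
\end{proof}

\subsection{The smoothing property}

Since the wall changes the spectrum at leading order, we do not treat $L\cP$ as a perturbation of a triangular matrix. The argument of this subsection is algebraic. It applies to any symmetric positive definite matrices $A$ and $R$ and any surjective $B$. Set
\begin{equation*}
|u|^2=(R^{-1}u,u),\qquad|p|^2=(C^{-1}p,p),\qquad|x|^2=|u|^2+|p|^2 .
\end{equation*}
For the MAC scheme, this is a scaled $L^2\times H^{-1}$ norm. Its dual norm is given by $|(f,g)|_*^2=(Rf,f)+(Cg,g)$. We make three assumptions.
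\begin{itemize}
\item[(A1)] $B^TB\le A$.
\item[(A2)] For every $p$ there is a $v$ with $Bv=p$, $\|v\|_A\le\beta\|p\|$ and $|v|\le\beta|p|$.
\item[(A3)] $\lambda_{\max}(RA)\le\Lambda$ and $0<\omega\le2$, where
\begin{equation*}
(2-\sqrt\omega)^2(4-\omega)<32\,\omega\,(2-\Lambda).
\end{equation*}
\end{itemize}
For the MAC scheme, (A1) is part of \eqref{eq:basic}, and (A2) is verified in Lemma \ref{lem:fe}. Condition (A3) forces $\Lambda<2$. Since $(2-\sqrt\omega)^2(4-\omega)/\omega$ decreases in $\omega$, the condition holds in each of the cases
\begin{equation}\label{eq:ranges}
\Lambda\le\tfrac{19}{10},\ \ 1\le\omega\le2,\qquad\text{and}\qquad\Lambda\le\tfrac85,\ \ \tfrac12\le\omega\le2 .
\end{equation}

\begin{theorem}\label{thm:smooth}
Assume {\rm(A1)--(A3)}. There is a constant $c$, depending only on $\beta$, $\Lambda$ and $\omega$, such that
\begin{equation*}
|LS^\nu x|_*\le\frac c\nu\,|x|\qquad\text{for all }\nu\ge1 .
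\end{equation*}
More generally, let $[x]_{-1}=|x|$, $[x]_0=\|x\|_E$ and $[x]_1=|Lx|_*$. For $t,t'\in\{-1,0,1\}$,
\begin{equation}\label{eq:nine}
[S^\nu x]_{t'}\le c\,\nu^{(t-t')/2}[x]_t\quad(t\le t'),\qquad
[x-S^\nu x]_{t'}\le c\,\nu^{(t-t')/2}[x]_t\quad(t\ge t').
\end{equation}
\end{theorem}

We prove the theorem by bounding the inverse of $K(\zeta)=\zeta M+L=M(1+\zeta-S)$. Inner products are now complex, and $\lesssim$ hides constants that depend only on $\beta$, $\Lambda$ and $\omega$. We use the norm
\begin{equation*}
\tn{x}_\zeta^2=\|x\|_E^2+|\zeta|\,|x|^2
\end{equation*}
and its dual $\tn{\cdot}_{\zeta,*}$. Since $R^{1/2}B^TC^{-1}BR^{1/2}$ is an orthogonal projector, $|Bv|\le|v|$. By (A1) and (A3), $C\le\Lambda I$ and $\|x\|_E^2\le\Lambda|x|^2$. It follows that
\begin{equation}\label{eq:bounded}
|(M_0x,y)|\lesssim|x|\,|y|,\qquad |(Lx,y)|+|(M_1x,y)|\lesssim\|x\|_E\|y\|_E\lesssim|x|\,|y| .
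\end{equation}
The first lemma contains the energy identity on which the paper rests.

\begin{lemma}\label{lem:energy}
Assume {\rm(A1)} and {\rm(A2)}. If $\re\zeta\ge0$, then $\tn{x}_\zeta\le c(\beta)\,\tn{(\zeta M_0+L)x}_{\zeta,*}$.
\end{lemma}

\begin{proof}
Let $N=\tn{x}_\zeta$ and $F=\tn{(\zeta M_0+L)x}_{\zeta,*}$. The test vector $y=(u,Bu-p)$ has $\tn{y}_\zeta\le2N$, and \eqref{eq:M} gives
\begin{equation}\label{eq:energy}
((\zeta M_0+L)x,y)=\zeta|x|^2+\|u\|_A^2+\|Bu\|^2+2i\im(p,Bu).
\end{equation}
Taking the real part, and then the modulus, we obtain
\begin{equation}\label{eq:two}
\|u\|_A^2\le2FN,\qquad|\zeta|\,|x|^2\le2FN+2\|u\|_A\|p\| .
\end{equation}
Next, take $y=(v,p)$ with $v$ from (A2). Then $\tn{y}_\zeta\le(1+\beta)N$ and
\begin{equation*}
((\zeta M_0+L)x,y)=\zeta(R^{-1}u,v)+(Au,v)+\|p\|^2+(Bu,p).
\end{equation*}
Thus $\|p\|^2\le(1+\beta)(FN+\|u\|_A\|p\|)+\beta|\zeta|\,|x|^2$. By \eqref{eq:two} and Young's inequality, $\|p\|^2\le c(\beta)FN$. Using \eqref{eq:two} once more gives $N^2\le c(\beta)FN$.
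\end{proof}

Lemma \ref{lem:energy} controls the spectrum of $S$ near $1$. The rest of the spectrum is controlled by the damping condition. Let $T=I-S=M^{-1}L$.

\begin{lemma}\label{lem:far}
Assume {\rm(A1)} and {\rm(A3)}. Then $|M^{-1}(f,g)|\lesssim|(f,g)|_*$. Moreover, for each $\varepsilon>0$ there is a constant $c_\varepsilon=c(\varepsilon,\Lambda,\omega)$ such that
\begin{equation*}
|\zeta|\,|x|\le c_\varepsilon|(\zeta+T)x|\qquad\text{whenever }|1+\zeta|\ge1\text{ and }|\zeta|\ge\varepsilon .
\end{equation*}
\end{lemma}

\begin{proof}
Define $G=R^{1/2}B^TBR^{1/2}$ and $J=R^{1/2}AR^{1/2}-G$. Then $G\ge0$ and $0\le J\le\Lambda I-G$. We use the variables
\begin{equation*}
\hat u=R^{-1/2}u,\qquad\hat w=\hat u+R^{1/2}B^TC^{-1}p,
\end{equation*}
in which $|x|^2=\|\hat u\|^2+\|\hat w-\hat u\|^2$. With $\hat f=R^{1/2}f$, the update \eqref{eq:update} reads
\begin{equation*}
\delta\hat w=\hat f,\qquad\delta\hat u=(I-\gamma G)\hat f+R^{1/2}B^Tg .
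\end{equation*}
This proves the first claim, and with \eqref{eq:bounded} it shows that $|Tx|\lesssim|x|$. It is therefore enough to prove $|x|\le c_\varepsilon|b|$ for $b=(\zeta+T)x$.

For $(f,g)=Lx$ we have $\hat f=G\hat w+J\hat u$ and $R^{1/2}B^Tg=G\hat u$. Hence, with $b_1,b_2$ the new coordinates of $b$,
\begin{equation}\label{eq:res}
(\zeta+G)\hat w+J\hat u=b_1,\qquad(\zeta+G)\hat u+(I-\gamma G)(b_1-\zeta\hat w)=b_2 .
\end{equation}
Since $\Lambda<2$, both $(\zeta+G)^{-1}$ and $\zeta(\zeta+G)^{-1}$ are bounded by $c_\varepsilon$. Eliminating $\hat w$ gives
\begin{equation}\label{eq:loop}
\hat u+HJ\hat u=b_3,\qquad H=\zeta(I-\gamma G)(\zeta+G)^{-2},\qquad\|b_3\|\le c_\varepsilon|b| .
\end{equation}

We next bound the Hermitian part of $H$ from below. For $0<m<2$, the function $\zeta/(\zeta+m)^2$ is holomorphic on $|1+\zeta|\ge1$ and at infinity. Its real part thus takes its extreme values on the circle $|1+\zeta|=1$, where $\re(1/\zeta)=-\frac12$. There, $1+m/\zeta=ae^{i\varphi}/\cos\varphi$ with $a=1-m/2$, and
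\begin{equation*}
\re\frac{\zeta}{(\zeta+m)^2}=\frac1m\re\left(\frac1{1+m/\zeta}-\frac1{(1+m/\zeta)^2}\right)
=\frac{\cos^2\varphi\,(1+a-2\cos^2\varphi)}{ma^2}.
\end{equation*}
Consequently,
\begin{equation*}
-\frac{2}{(2-m)^2}\le\re\frac{\zeta}{(\zeta+m)^2}\le\frac{(4-m)^2}{8m(2-m)^2},
\end{equation*}
and the lower bound also holds for $m=0$. It follows that $\re(Hv,v)\ge-(\chi(G)v,v)$, where
\begin{equation*}
\chi(m)=\frac{2(1-\gamma m)}{(2-m)^2}\quad(m\le\omega),\qquad
\chi(m)=\frac{(\gamma m-1)(4-m)^2}{8m(2-m)^2}\quad(m\ge\omega).
\end{equation*}

We claim that $\vartheta:=\max_{0\le m\le\Lambda}(\Lambda-m)\chi(m)<1$.

Case 1: $m\le\omega$. Since $\gamma\ge\frac12$, we have $(\Lambda-m)\chi(m)\le(\Lambda-m)/(2-m)\le\Lambda/2$.

Case 2: $m\ge\omega$. The inequality of arithmetic and geometric means gives
\begin{equation*}
\frac{\Lambda-m}{(2-m)^2}\le\frac1{4(2-\Lambda)},\qquad
\frac{(\gamma m-1)(4-m)}{m}=4\gamma+1-\gamma m-\frac4m\le\frac{(2-\sqrt\omega)^2}{\omega}.
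\end{equation*}
Together with $4-m\le4-\omega$ and (A3), this proves the claim.

Because $J\le\Lambda I-G$, we have $\|\chi(G)^{1/2}J^{1/2}\|^2\le\vartheta$. The real part of the inner product of \eqref{eq:loop} with $J\hat u$ now gives
\begin{equation*}
(1-\vartheta)\|J^{1/2}\hat u\|^2\le\|b_3\|\,\|J\hat u\| .
\end{equation*}
So $\|J\hat u\|\le c_\varepsilon|b|$, and \eqref{eq:res} bounds $\hat w$ and $\hat u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We first show that
\begin{equation}\label{eq:K}
\tn{x}_\zeta\lesssim\tn{K(\zeta)x}_{\zeta,*}
\end{equation}
whenever $|1+\zeta|\ge1$. For such $\zeta$, the number $\zeta'=\zeta+|\zeta|^2/2$ has nonnegative real part. By \eqref{eq:bounded}, the difference
\begin{equation*}
K(\zeta)-(\zeta'M_0+L)=\gamma\zeta M_1-\tfrac12|\zeta|^2M_0
\end{equation*}
has norm $O(|\zeta|)$ from $\tn{\cdot}_\zeta$ to its dual. So Lemma \ref{lem:energy} gives \eqref{eq:K} for $|\zeta|\le\varepsilon$, with a suitable fixed $\varepsilon$. For $|\zeta|\ge\varepsilon$, the norm $\tn{x}_\zeta$ is equivalent to $|\zeta|^{1/2}|x|$, and \eqref{eq:K} follows from Lemma \ref{lem:far}. By \eqref{eq:bounded} and a Neumann series, there is a small $\delta>0$ such that \eqref{eq:K} remains valid at every $\zeta$ within distance $\delta|\zeta|$ of this region.

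Let $\Phi(\zeta)=\zeta(\zeta+T)^{-1}$. Then
\begin{equation*}
\Phi=\zeta K^{-1}M,\qquad I-\Phi=K^{-1}L,\qquad L\Phi=\zeta M(I-\Phi).
\end{equation*}
With \eqref{eq:bounded} and \eqref{eq:K}, these identities give
\begin{equation*}
\tn{\Phi x}_\zeta\lesssim|\zeta|^{1/2}[x]_{-1},\quad
\tn{x-\Phi x}_\zeta\lesssim\min\{[x]_0,|\zeta|^{-1/2}[x]_1\},\quad
[\Phi x]_1\lesssim|\zeta|\,[x-\Phi x]_{-1}.
\end{equation*}
Therefore, for $t,t'\in\{-1,0,1\}$,
\begin{equation}\label{eq:Phi}
[\Phi x]_{t'}\lesssim|\zeta|^{(t'-t)/2}[x]_t\quad(t\le t'),\qquad
[x-\Phi x]_{t'}\lesssim|\zeta|^{(t'-t)/2}[x]_t\quad(t\ge t').
\end{equation}

Let $\Gamma_0$ consist of the arc $|\zeta|=\nu^{-1}\sin\delta$, $|\arg\zeta|\le\frac\pi2+\delta$, and the two radial segments from its ends to $|\zeta|=\sin\delta$. These segments end on the circle $|1+\zeta|=\cos\delta$, whose longer arc completes $\Gamma_0$ to a closed contour $\Gamma$. Estimate \eqref{eq:K} holds on and outside $\Gamma$. Hence $\Gamma$ encloses $0$ and the spectrum of $-T$, and
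\begin{equation}\label{eq:cauchy}
S^\nu=\frac1{2\pi i}\oint_\Gamma(1+\zeta)^\nu\,\Phi\,\frac{d\zeta}\zeta,\qquad
I-S^\nu=\frac1{2\pi i}\oint_\Gamma(1+\zeta)^\nu(I-\Phi)\frac{d\zeta}\zeta .
\end{equation}
On the segments, $|1+\zeta|^2\le1-|\zeta|\sin\delta$. Thus $\int_\Gamma|1+\zeta|^\nu|\zeta|^{a-1}|d\zeta|\lesssim\nu^{-a}$ for $|a|\le1$. Inserting \eqref{eq:Phi} into \eqref{eq:cauchy} proves \eqref{eq:nine}.
\end{proof}

\subsection{Jacobi, mass-based and symmetric Gauss--Seidel smoothers}

We return to the MAC scheme. From now on, the constants in $\lesssim$ and $\simeq$ are independent of the level and of $\nu$. For multigrid, we also need $R$ to act on smooth functions in the same way on all levels.
\begin{itemize}
\item[(A4)] There is a $\tau>0$, independent of the level, such that
\begin{equation*}
(Ru,u)\gtrsim h^2\|u\|^2,\qquad\|(R-\tau h^2I)u\|\lesssim h^3\|u\|_A .
\end{equation*}
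\end{itemize}
By \eqref{eq:basic}, this implies $(Ru,u)\simeq h^2\|u\|^2$. In two dimensions, we close the mass stencil by
\begin{equation}\label{eq:Q}
Q=\frac{h^2}2(Q_1Q_2+Q_2Q_1),\qquad Q_j=I-\frac{h^2}6A_j .
\end{equation}
On a rectangle the two factors commute, and $Q$ is \eqref{eq:mass} with the same reflected values as in $A$. The symmetrization matters only near reentrant corners.

\begin{theorem}\label{thm:examples}
Each of the following smoothers is symmetric positive definite, satisfies {\rm(A4)}, and has $\lambda_{\max}(RA)\le\Lambda$:
\begin{enumerate}
\item weighted Jacobi, $R=\tau h^2I$, with $\Lambda=4d\tau$;
\item the mass-based smoother $R=\tau Q$ for $d=2$, with $\Lambda=\frac{16}9\tau$;
\item lexicographic symmetric Gauss--Seidel, with $\Lambda=1$ and $\tau=2/d$.
\end{enumerate}
\end{theorem}

The constant $\frac{16}9$ is the maximum of the symbol computed in \cite{He22}. Thus the closure \eqref{eq:Q} preserves this bound on every admissible polygon.

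\begin{proof}
Part 1 follows from \eqref{eq:basic}.

For part 2, \eqref{eq:basic} gives $\|Q_ju-\frac23u\|\le\frac13\|u\|$. So $Q_ju$ has length at least $\frac13\|u\|$ and makes an angle of at most $\frac\pi6$ with $u$. Hence $(Qu,u)=h^2(Q_1u,Q_2u)\ge\frac{h^2}{18}\|u\|^2$ for real $u$. Since $(A_1-A_2)^2\ge0$,
\begin{equation*}
h^{-2}Q=I-\frac{h^2}6A+\frac{h^4}{72}(A_1A_2+A_2A_1)\le\Bigl(I-\frac{h^2}{12}A\Bigr)^2 .
\end{equation*}
Therefore $\lambda_{\max}(QA)\le\max_{0\le a\le8}a(1-a/12)^2=\frac{16}9$. The same expansion and $\|h^2A_ju\|\le2h\|u\|_A$ give (A4).

For part 3, let $A_D$ and $A_U$ be the diagonal and strictly upper triangular parts of $A$. Then
\begin{equation*}
R^{-1}=(A_D+A_U)^TA_D^{-1}(A_D+A_U)=A+A_U^TA_D^{-1}A_U\ge A .
\end{equation*}
The symmetric part of $A_D+A_U$ is at least $\frac12A_D$, so $(Ru,u)\simeq h^2\|u\|^2$. The matrix $h^2R^{-1}$ has a bounded stencil, with row sums $d/2$ away from the boundary. Near the boundary, the values of $u$ are bounded by nearby differences of $\bar u$. Thus $\|(h^2R^{-1}-\frac d2I)u\|\lesssim h\|u\|_A$, and multiplication by $\frac2dR$ gives (A4).
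\end{proof}

%=====================================================================
\section{Multigrid convergence}\label{sec:mg}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the domain, the grids and the transfer operators be as in Section \ref{sec:disc}. On every level use the relaxation of Definition \ref{def:DR}, and assume {\rm(A3)} and {\rm(A4)} with $\omega$, $\Lambda$ and $\tau$ independent of the level. Then there are $s>0$, depending only on $\Omega$, and $c$ and $\nu_0$, independent of $k$, such that both the V-cycle and the W-cycle satisfy
\begin{equation*}
\|E_kx\|_E\le c\,\nu^{-s}\|x\|_E\qquad\text{for all }x\in X_k,\ k\ge1,\ \nu\ge\nu_0 .
\end{equation*}
\end{theorem}

Theorem \ref{thm:examples} and \eqref{eq:ranges} give the following cases.

\begin{corollary}
The conclusion of Theorem \ref{thm:main} holds for
\begin{enumerate}
\item $Q$-DR in two dimensions, closed by \eqref{eq:update} and \eqref{eq:Q}, with $0<\omega_D/\alpha_D\le\frac9{10}$ and $\frac12\le\omega_D\le2$;
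\item weighted Jacobi, with $(\Lambda,\omega)=(4d\tau,\omega)$ in either range of \eqref{eq:ranges};
\item lexicographic symmetric Gauss--Seidel, with $\frac12\le\omega\le2$.
\end{enumerate}
\end{corollary}

The first case includes the optimal ratios $\frac34$ for standard coarsening and $\frac{36}{47}$ for coarsening by three. It also includes both choices, $\alpha_D=1$ and $\alpha_D=0.7$, made in \cite{He22}.

The idea of the proof is that, on every level, $S^\nu$ approximates the same analytic semigroup. Products of smoothers over many levels can then be controlled by the semigroup law.

\subsection{Sobolev norms and the coarse-grid correction}

Let $\widetilde H^\sigma$ be the space of functions in $H^\sigma(\mathbb{R}^d)$ supported in $\overline\Omega$. For $t\ge0$, let $H^t_\diamond$ be the mean-zero subspace of $H^t(\Omega)$, and let $H^{-t}_\diamond$ be its dual. The spaces
\begin{equation*}
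\cE^t=(\widetilde H^{1+t})^d\times H^t_\diamond,\qquad-1\le t<\tfrac12,
\end{equation*}
form an interpolation scale. We write $\|\cdot\|_t$ for their norms, $\|\cdot\|_{t\to t'}$ for operator norms, and $(\cdot,\cdot)_\Omega$ for the $L^2$ inner product. The continuous counterparts of $L$ and $\tau h^2M_0$ are
\begin{align*}
\langle\cL x,y\rangle&=(\nabla u,\nabla v)_\Omega-(p,\nabla\cdot v)_\Omega-(\nabla\cdot u,q)_\Omega,\\
\langle\cM x,y\rangle&=(u+\nabla\phi,v)_\Omega-\langle\phi,q\rangle,
\end{align*}
where $\phi\in H^1_\diamond$ solves $-\Delta\phi=p$ with homogeneous Neumann conditions. The block triangular operator $\cM$ is an isomorphism from $\cE^{-1}$ to its dual.

We use two published results. First, on a bounded Lipschitz domain there is a linear operator $\mathcal Z:H^0_\diamond\to H_0^1(\Omega)^d$, the Bogovski\u{\i} operator, with
\begin{equation}\label{eq:bog}
\nabla\cdot\mathcal Zp=p,\qquad\|\mathcal Zp\|_{H^1}\lesssim\|p\|_{L^2},\qquad\|\mathcal Zp\|_{L^2}\lesssim\|p\|_{H^{-1}_\diamond};
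\end{equation}
see \cite{GHH}. Second, by Shneiberg's theorem \cite{Sh}, an operator that is bounded between two complex interpolation scales and invertible at an interior index is invertible at all nearby indices. For $|t|<\frac12$, both $\cL:\cE^t\to(\cE^{-t})'$ and the Neumann Laplacian $H^{1+t}_\diamond\to H^{t-1}_\diamond$ are bounded, and both are invertible at $t=0$. We fix $s=s(\Omega)\in(0,\frac14)$ such that they are isomorphisms for $|t|\le s$.

The next lemma collects estimates of finite element type. Its proof is given in the Appendix.

\begin{lemma}\label{lem:fe}
Assume {\rm(A4)}. One can identify $X_h$ with a subspace of $\bigcap_{t<1/2}\cE^t$, and find a projection $\Pi$ onto $X_h$, such that the following hold for $x,y\in X_h$.
\begin{enumerate}
\item[(i)] $\|x\|_0\simeq\|x\|_E$ and $\|x\|_{-1}\simeq h|x|$. For $-1\le t'\le t<\frac12$,
\begin{equation*}
\|x\|_t\lesssim h^{t'-t}\|x\|_{t'},\qquad\|I-\Pi\|_{t\to t'}\lesssim h^{t-t'} .
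\end{equation*}
\item[(ii)] {\rm(A2)} holds with $\beta$ independent of $h$.
\item[(iii)] $\|P_kz-z\|_{t'}\lesssim h_k^{t-t'}\|z\|_t$ for $z\in X_{k-1}$ and $-s\le t'\le t\le s$.
\item[(iv)] $|(Lx,y)-\langle\cL x,y\rangle|\lesssim h^{t+t'}\|x\|_t\|y\|_{t'}$ for $|t|,|t'|\le s$.
\item[(v)] $|\tau h^2(M_0x,y)-\langle\cM x,y\rangle|\lesssim h^s\|x\|_{s-1}\|y\|_{-1}$.
\end{enumerate}
\end{lemma}

Since $\Pi$ is uniformly bounded, the norms $\|\cdot\|_t$ form an interpolation scale on $X_h$ too, uniformly in $h$.

\begin{lemma}\label{lem:approx}
For $x\in X_k$ and $-s\le t'\le t\le s$,
\begin{equation}\label{eq:reg}
\|x\|_t\simeq\sup_{0\ne y\in X_k}\frac{|(L_kx,y)|}{\|y\|_{-t}},\qquad\|\Theta_kx-x\|_{t'}\lesssim h_k^{t-t'}\|x\|_t .
\end{equation}
\end{lemma}

\begin{proof}
Call the supremum $N$. Lemma \ref{lem:fe}(iv) gives $N\lesssim\|x\|_t$. For $t=0$, the converse is Lemma \ref{lem:energy} with $\zeta=0$. For $t>0$, define $x^*$ by $\langle\cL x^*,y\rangle=(Lx,\Pi y)$ for $y\in\cE^{-t}$, so that $\|x^*\|_t\lesssim N$. For $y\in X_k$, parts (i) and (iv) give
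\begin{equation*}
|(L(x-\Pi x^*),y)|=|\langle\cL x^*,y\rangle-(L\Pi x^*,y)|\lesssim h^tN\|y\|_0 .
\end{equation*}
Hence $\|x-\Pi x^*\|_0\lesssim h^tN$, and the inverse estimate yields $\|x\|_t\lesssim N$. The case $t<0$ follows by transposing $L^{-1}$.

For the second estimate, let $z=\Pi_{k-1}x$ and $y\in X_{k-1}$. Then
\begin{align*}
(L_{k-1}(\Theta_kx-z),y)={}&\bigl[(L_kx,P_ky)-\langle\cL x,P_ky\rangle\bigr]+\langle\cL x,P_ky-y\rangle\\
&+\langle\cL(x-z),y\rangle+\bigl[\langle\cL z,y\rangle-(L_{k-1}z,y)\bigr].
\end{align*}
By Lemma \ref{lem:fe}, each term is $O(h_k^{t-t'}\|x\|_t\|y\|_{-t'})$. The first estimate on level $k-1$ and part (i) complete the proof.
\end{proof}

\subsection{Relaxation as a discrete semigroup}

Let $\cT=\cM^{-1}\cL$, an unbounded operator on $\cE^{-1}$ with domain $\{x\in\cE^0:\cL x\in(\cE^{-1})'\}$. Let $\ell=\sqrt{\tau\nu}\,h$, the distance over which $\nu$ sweeps smooth the error.

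\begin{lemma}\label{lem:semi}
The operator $-\cT$ generates a bounded analytic semigroup. For $t,t'\in[-s,s]$, both $Y=S^\nu\Pi$ and $Y=e^{-\ell^2\cT}$ satisfy
\begin{equation}\label{eq:frac}
\|Y\|_{t\to t'}\lesssim\ell^{t-t'}\quad(t\le t'),\qquad\|I-Y\|_{t\to t'}\lesssim\ell^{t-t'}\quad(t\ge t').
\end{equation}
For the semigroup, this holds for every $\ell>0$. Moreover,
\begin{equation}\label{eq:close}
\|S^\nu\Pi-e^{-\ell^2\cT}\|_{t\to t}\lesssim\nu^{-s/4}\qquad\text{for }|t|\le s/2 .
\end{equation}
\end{lemma}

\begin{proof}
Define $[\cdot]_t$ by interpolation on each of the intervals $[-1,0]$ and $[0,1]$. The set $\{-1\le t\le t'\le1\}$ is the union of two triangles and a square with integer vertices, and so is its mirror image. Interpolating in each piece extends \eqref{eq:nine} to all $t,t'\in[-1,1]$. For $t\le0$, Lemma \ref{lem:fe}(i) gives $[x]_t\simeq h^t\|x\|_t$. For $t\ge0$, the norm $[x]_t$ is equivalent to the norm of $Lx$ dual to $[\cdot]_{-t}$, because this is true at $t=0$ and $t=1$. By \eqref{eq:reg}, $[x]_t\simeq h^t\|x\|_t$ also for $0\le t\le s$. With Lemma \ref{lem:fe}(i) and $h\lesssim\ell$, this proves \eqref{eq:frac} for $S^\nu\Pi$.

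The proof of Lemma \ref{lem:energy} applies without change to $\lambda\cM+\cL$, with $|u|=\|u\|_{L^2}$ and $|p|=\|\nabla\phi\|_{L^2}$. Here (A1) is $\|\nabla\cdot u\|_{L^2}\le\|\nabla u\|_{L^2}$, and (A2) is \eqref{eq:bog}. Since $\cM:\cE^0\to(\cE^0)'$ is compact, the resulting estimate implies invertibility. After decreasing $\delta$ if necessary, it extends to $|\arg\lambda|\le\frac\pi2+\delta$. As before, $\Psi(\lambda)=\lambda(\lambda+\cT)^{-1}$ satisfies the analogue of \eqref{eq:Phi}. So $-\cT$ generates a bounded analytic semigroup, and
\begin{equation}\label{eq:cauchy2}
e^{-\ell^2\cT}=\frac1{2\pi i}\int_{\Gamma'}e^{\nu\zeta}\,\Psi(\lambda)\frac{d\zeta}{\zeta},\qquad\lambda=\frac{\zeta}{\tau h^2},
\end{equation}
where $\Gamma'$ is $\Gamma_0$ with its segments continued to infinity. The contour and interpolation arguments used above give \eqref{eq:frac} for the semigroup.

To prove \eqref{eq:close}, take $\zeta\in\Gamma_0$ and $\|x\|_0=1$. Set $z=\Psi x$, $e=x-z$ and $e_h=(I-\Phi)\Pi x$. Then $\cL z=\lambda\cM e$ and $K(\zeta)e_h=L\Pi x$. The interpolated bounds for $\Psi$ give
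\begin{equation*}
\|z\|_s\lesssim|\lambda|^{s/2},\qquad\|e\|_0\lesssim1,\qquad\|e\|_{s-1}\lesssim|\lambda|^{(s-1)/2}.
\end{equation*}
For $y\in X_h$,
\begin{align*}
(K(\zeta)(e_h-\Pi e),y)={}&\bigl[(L\Pi z,y)-\langle\cL z,y\rangle\bigr]\\
&+\lambda\bigl[\langle\cM e,y\rangle-\tau h^2(M_0\Pi e,y)\bigr]-\gamma\zeta(M_1\Pi e,y).
\end{align*}
By parts (i), (iv) and (v) of Lemma \ref{lem:fe}, the modulus of the right side is at most a constant times
\begin{equation*}
h^s|\lambda|^{s/2}\bigl(\|y\|_0+|\lambda|^{1/2}\|y\|_{-1}\bigr)+|\zeta|\,\|y\|_0\lesssim|\zeta|^{s/2}\tn{y}_\zeta .
\end{equation*}
Now \eqref{eq:K} gives $\|e_h-\Pi e\|_0\lesssim|\zeta|^{s/2}$. Since $\Phi\Pi x-\Psi x=(\Pi z-z)-(e_h-\Pi e)$, we obtain
\begin{equation*}
\|\Phi\Pi-\Psi\|_{0\to0}\lesssim|\zeta|^{s/2}\qquad\text{on }\Gamma_0 .
\end{equation*}

We compare \eqref{eq:cauchy} with \eqref{eq:cauchy2}. The parts of the contours outside $\Gamma_0$ contribute $O(e^{-c\nu})$. On $\Gamma_0$, we have $|(1+\zeta)^\nu-e^{\nu\zeta}|\lesssim\nu|\zeta|^2e^{-c\nu|\zeta|}$, which contributes $O(\nu^{-1})$. The difference $\Phi\Pi-\Psi$ contributes $O(\nu^{-s/2})$. Thus $\|S^\nu\Pi-e^{-\ell^2\cT}\|_{0\to0}\lesssim\nu^{-s/2}$. Interpolation with the uniform bounds at $t=\pm s$ gives \eqref{eq:close}.
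\end{proof}

\subsection{Summation over the levels}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ell_k=\sqrt{\tau\nu}\,h_k$. On the spaces $\cE^t$, define
\begin{equation*}
U_k=S_k^\nu P_k\Pi_{k-1},\qquad D_k=\Theta_kS_k^\nu\Pi_k,\qquad Z_k=S_k^\nu(I-P_k\Theta_k)S_k^\nu\Pi_k .
\end{equation*}
Then \eqref{eq:cycle} becomes
\begin{equation}\label{eq:rec}
E_k\Pi_k=Z_k+U_k(E_{k-1}\Pi_{k-1})^\iota D_k .
\end{equation}
All indices below lie in $[-s,s]$. By Lemmas \ref{lem:fe} and \ref{lem:approx}, for $t\ge t'$, each of $\Pi_k$, $P_k\Pi_{k-1}$ and $\Theta_k\Pi_k$ differs from $I$ by $O(h_k^{t-t'})$ in the norm $\|\cdot\|_{t\to t'}$. With \eqref{eq:frac}, this gives
\begin{equation}\label{eq:UD}
\|U_k-I\|_{t\to t'}+\|D_k-I\|_{t\to t'}\lesssim\ell_k^{t-t'}\qquad(t\ge t').
\end{equation}
Factoring $Z_k$ through $\cE^t\to\cE^s\to\cE^{-s}\to\cE^{t'}$ gives, for all $t$ and $t'$,
\begin{equation}\label{eq:Z}
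\|Z_k\|_{t\to t'}\lesssim\ell_k^{t-s}\,h_k^{2s}\,\ell_k^{-s-t'}\lesssim\nu^{-s}\ell_k^{t-t'} .
\end{equation}
For the W-cycle, the numbers $\eta_k=\|E_k\Pi_k\|_{0\to0}$ therefore satisfy $\eta_k\le c\nu^{-s}+c\eta_{k-1}^2$. By induction, $\eta_k\le2c\nu^{-s}$ when $4c^2\nu^{-s}\le1$.

For the V-cycle, \eqref{eq:rec} gives
\begin{equation*}
E_k\Pi_k=\sum_{j=1}^kF_j,\qquad F_j=U_{k,j}Z_jD_{j,k},\qquad U_{k,j}=U_k\cdots U_{j+1},\quad D_{j,k}=D_{j+1}\cdots D_k,
\end{equation*}
where empty products are $I$. We estimate this sum in three steps. Let $a=s/2$ and $b=s/4$.

\emph{Step 1: the products grow slowly.} With $Y_k=e^{-\ell_k^2\cT}$, we have
\begin{align*}
U_k-Y_k&=(S_k^\nu\Pi_k-Y_k)P_k\Pi_{k-1}+Y_k(P_k\Pi_{k-1}-I),\\
D_k-Y_k&=\Theta_k\Pi_k(S_k^\nu\Pi_k-Y_k)+(\Theta_k\Pi_k-I)Y_k .
\end{align*}
We estimate the first line on $\cE^a$ and the second on $\cE^{-a}$. The first term in each line is bounded by \eqref{eq:close}. The second, factored through $\cE^0$, is $O((h_k/\ell_k)^a)$. Hence
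\begin{equation*}
\|U_k-Y_k\|_{a\to a}+\|D_k-Y_k\|_{-a\to-a}\le\varepsilon:=c\nu^{-s/4}.
\end{equation*}
Let $c_0\ge1$ bound the semigroup on $\cE^{\pm a}$ for all times. Substitute $U_i=Y_i+(U_i-Y_i)$ in $U_{k,j}$ and expand. By the semigroup law, each run of consecutive factors $Y_i$ has norm at most $c_0$. A term with $m$ difference factors thus has norm at most $c_0^{m+1}\varepsilon^m$. The same applies to $D_{j,k}$. Choose $\nu_0$ so that $1+c_0\varepsilon\le n^{b/2}$ for $\nu\ge\nu_0$. Then
\begin{equation}\label{eq:growth}
\|U_{k,j}\|_{a\to a}+\|D_{j,k}\|_{-a\to-a}\le2c_0\,n^{b(k-j)/2}.
\end{equation}

\emph{Step 2: each $F_j$ acts at the scale $\ell_j$.} We telescope:
\begin{equation*}
U_{k,j}-I=\sum_{i=j+1}^k(U_i-I)U_{i-1,j},\qquad D_{j,k}-I=\sum_{i=j+1}^kD_{j,i-1}(D_i-I).
\end{equation*}
Let $|t|\le b$, so that $a\pm t\ge b$. Since $\ell_i=n^{j-i}\ell_j$, estimates \eqref{eq:UD} and \eqref{eq:growth} give convergent geometric series, and
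\begin{equation*}
\|U_{k,j}-I\|_{a\to t}\lesssim\ell_j^{a-t},\qquad\|D_{j,k}-I\|_{t\to-a}\lesssim\ell_j^{a+t}.
\end{equation*}
Write $F_j=(I+(U_{k,j}-I))Z_j(I+(D_{j,k}-I))$ and apply \eqref{eq:Z} to the four resulting terms. This yields
\begin{equation}\label{eq:F}
\|F_j\|_{t\to t'}\lesssim\nu^{-s}\ell_j^{t-t'}\qquad\text{for }t,t'\in\{-b,b\}.
\end{equation}

\emph{Step 3: summation.} Define
\begin{equation*}
\mathcal J_j(y)=\max\{\ell_j^b\|y\|_b,\ \ell_j^{-b}\|y\|_{-b}\},\qquad
\mathcal K_j(x)=\inf_{x=x'+x''}\bigl(\ell_j^b\|x'\|_b+\ell_j^{-b}\|x''\|_{-b}\bigr).
\end{equation*}
We have $\cE^0=(\cE^{-b},\cE^b)_{1/2,2}$, and $(\ell_j)$ is a geometric sequence with fixed ratio. The discrete $J$- and $K$-methods \cite[Chapter 3]{BL} therefore give
\begin{equation*}
\Bigl\|\sum_jy_j\Bigr\|_0^2\lesssim\sum_j\mathcal J_j(y_j)^2,\qquad\sum_j\mathcal K_j(x)^2\lesssim\|x\|_0^2 .
\end{equation*}
By \eqref{eq:F}, $\mathcal J_j(F_jx)\lesssim\nu^{-s}\mathcal K_j(x)$. Hence $\|E_k\Pi_kx\|_0\lesssim\nu^{-s}\|x\|_0$, and Lemma \ref{lem:fe}(i) completes the proof.
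\end{proof}

%=====================================================================
\section{Conclusion}\label{sec:concl}

We have analyzed distributive relaxation for the MAC scheme with no-slip walls. A wall changes the spectrum of the relaxation at leading order, as the explicit mode for weighted Jacobi shows. Nevertheless, the smoothing property survives, because it follows from the energy identity \eqref{eq:energy} and a damping condition, neither of which involves the commutator. With sufficiently many sweeps, the V-cycle converges uniformly on grid-aligned Lipschitz polygons and polyhedra, without additional relaxation at the boundary. In two dimensions, this includes $Q$-DR with coarsening by three at its optimal parameter ratio, with the closure given here.

Some questions remain open. The threshold $\nu_0$ is not explicit, so we make no claim about cycles with one or two sweeps. Our proof also requires a symmetric smoother $R$ that is used in both stages of \eqref{eq:update}. It does not cover one-directional Gauss--Seidel, or closures of $Q$-DR with an independently chosen pressure mass matrix.

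%=====================================================================
\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We prove Lemma \ref{lem:fe}. Throughout, $\Sigma$ is a strip of width $O(h)$ along $\partial\Omega$, which may be widened by a fixed factor from one estimate to the next. The Hardy and Poincar\'e inequalities give
\begin{equation}\label{eq:strip}
\|g\|_{L^2(\Sigma)}\lesssim h^t\|g\|_{H^t}\quad(0\le t<\tfrac12),\qquad
\|v\|_{L^2(\Sigma)}\lesssim h\|\nabla v\|_{L^2(\Sigma)}\quad(v\in H_0^1).
\end{equation}
A \emph{local mean} of $g$ at a point $e$ is an integral $\int g\psi$, where $\int\psi=1$, $|\psi|\lesssim h^{-d}$, and $\psi$ is supported within distance $O(h)$ of $e$. Suppose that $m_e(g)$ and $m_e'(g)$ are local means at the points $e\in\Omega\setminus\Sigma$ of a lattice of spacing comparable to $h$. Then
\begin{equation}\label{eq:means}
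h^d\sum_e|m_e(g)-m_e'(g)|^2\lesssim h^{2t}\|g\|_{H^t}^2\qquad(0\le t<\tfrac12).
\end{equation}
Indeed, $m_e-m'_e$ annihilates constants, so \eqref{eq:means} follows from the fractional Poincar\'e inequality on balls with bounded overlap.

\medskip\noindent\emph{Identification.}
A pressure is identified with a piecewise constant function. For a velocity component, first take the multilinear interpolant of $\bar u_i$ on its own lattice. It is piecewise multilinear on the grid of mesh size $h/2$. Then set its values to zero at all vertices of that grid outside the open set $\Omega$. The resulting function belongs to $H^1_0(\Omega)$, still interpolates $\bar u_i$, and is unchanged in $\Omega\setminus\Sigma$. Local norm equivalence and \eqref{eq:basic} give $\|u\|_{L^2}\simeq\|u\|$ and $\|\nabla u\|_{L^2}\simeq\|u\|_A$.

For piecewise constant $q$, let $q^\flat$ be the continuous piecewise multilinear function on the $h/2$ grid whose value at a vertex is the average of $q$ over the cells that contain that vertex. Outside $\Sigma$, it is the multilinear interpolant of $q$. Add one bubble function per cell to obtain $q^\sharp$ with cell means $q$. Let $\pi$ denote cell averaging. Since $\Omega$ is Lipschitz, the cells at any vertex are connected through interior faces. Local scaling therefore gives
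\begin{equation}\label{eq:flat}
\|\nabla q^\flat\|_{L^2}+\|\nabla q^\sharp\|_{L^2}+h^{-1}\bigl(\|q-q^\flat\|_{L^2}+\|q-q^\sharp\|_{L^2}\bigr)\lesssim\|B^Tq\| .
\end{equation}
The value of $B^T\pi\phi$ at a face normal to $e_i$ is a local mean of $\partial_i\phi$, with a hat weight on the two adjacent cells. In particular, $\|B^T\pi\phi\|\lesssim\|\nabla\phi\|_{L^2}$.

\medskip\noindent\emph{Proof of (i).}
By (A4), $h|p|\simeq\sup_q|(p,q)|/\|B^Tq\|$. The identities $(p,q)=(p,q^\sharp)_\Omega$ and $(p,\phi)_\Omega=(p,\pi\phi)$ show that this is equivalent to $\|p\|_{H^{-1}_\diamond}$. This proves the norm equivalences. The inverse estimates are the standard ones for continuous piecewise multilinear functions and for piecewise constants on a uniform grid.

For a velocity, define the value of $\Pi v$ at a node by integration over one adjacent cube of side $h/2$, against the multilinear weight that reproduces point evaluation of multilinear functions at that node, as in \cite{SZ}. This is a local, $L^2$-bounded projection, and it reproduces affine functions outside $\Sigma$. For a pressure, define $(\Pi p,q)=\langle p,q^\sharp\rangle$ for all piecewise constant $q$. This is a local, $L^2$-bounded projection that fixes constants and preserves the mean. By \eqref{eq:flat}, its adjoint $\phi\mapsto(\pi\phi)^\sharp$ is bounded on $H^1$ and has $L^2$ error $O(h\|\nabla\phi\|_{L^2})$.

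Thus $\Pi$ is bounded on $\cE^{-1}$. The Bramble--Hilbert lemma outside $\Sigma$ and \eqref{eq:strip} inside $\Sigma$ give
\begin{equation*}
h^{-1}\|x-\Pi x\|_{-1}+\|x-\Pi x\|_0\lesssim h^t\|x\|_t\qquad(0\le t<\tfrac12).
\end{equation*}
Stability on $\cE^t$ follows by comparing $\Pi$ with the Scott--Zhang operator on the $h/2$ grid and with $\pi$, and using the inverse estimate. Interpolation gives the remaining pairs $(t,t')$.

\medskip\noindent\emph{Proof of (ii).}
Let $v$ consist of the face means of the normal components of $-\mathcal Zp$. The divergence theorem gives $Bv=p$. The scaled trace inequality, \eqref{eq:bog} and (i) give
\begin{equation*}
\|v\|_A\lesssim\|\mathcal Zp\|_{H^1}\lesssim\|p\|,\qquad
h|v|\simeq\|v\|\lesssim\|\mathcal Zp\|_{L^2}+h\|\mathcal Zp\|_{H^1}\lesssim\|p\|_{H^{-1}_\diamond}\simeq h|p| .
\end{equation*}

\medskip\noindent\emph{Proof of (iii).}
Let $0\le t<\frac12$. Outside $\Sigma$, the velocity prolongation reproduces affine functions. With \eqref{eq:strip}, this gives $\|Pu-u\|_{L^2}\lesssim h^{1+t}\|u\|_{H^{1+t}}$. Both $u$ and $Pu$ are piecewise multilinear on the fine $h/2$ grid, so inverse estimates give all the stated pairs.

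For the pressure, consider $P$ before the mean is removed. Outside $\Sigma$, it reproduces constants and preserves the integral of the indicator function of each coarse cell. By \eqref{eq:strip} and \eqref{eq:means},
\begin{equation*}
\|Pp-p\|_{L^2}\lesssim h^t\|p\|_{H^t},\qquad|(Pp-p,\phi)_\Omega|\lesssim h^t\|p\|_{L^2}\|\phi\|_{H^t}.
\end{equation*}
Removing the mean preserves the first bound, and does not affect the second for $\phi\in H^t_\diamond$. Interpolation gives the pairs with $t'\le0\le t$, because $2s<\frac12$. Inverse estimates give the others.

\medskip\noindent\emph{Proof of (iv).}
Let $\delta_j$ be the difference quotient in direction $j$, located at the midpoints $e$ of lattice edges. Outside $\Sigma$, we have $\partial_jv_i=\sum_e(\delta_jv_i)(e)\,\psi_e$, where $\psi_e$ is bounded, has local support and has integral $h^d$. Hence
\begin{equation}\label{eq:quad}
(g,\partial_jv_i)_\Omega=h^d\sum_{e\in\Omega\setminus\Sigma}m_e(g)\,(\delta_jv_i)(e)+O\bigl(\|g\|_{L^2(\Sigma)}\|\nabla v\|_{L^2}\bigr)
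\end{equation}
with local means $m_e$. Likewise, $(\partial_iu_i,q)_\Omega$ pairs the cell means of $\partial_iu_i$ with the values of $q$.

Each term of $(Lx,y)$ has the same form, with other local means. Indeed, the value of $p$ in a cell is its cell mean. Also, $(\delta_ju_i)(e)$ is a point value of the polynomial $\partial_ju_i$ on an adjacent cube of side $h/2$, and is therefore a local mean of $\partial_ju_i$. The terms of $(Lx,y)$ in the strip are bounded by a constant times $\|(\nabla u,p)\|_{L^2(\Sigma)}\|y\|_0$. Thus \eqref{eq:strip} and \eqref{eq:means} give
\begin{equation*}
|(Lx,y)-\langle\cL x,y\rangle|\lesssim h^t\|x\|_t\|y\|_0\qquad(0\le t<\tfrac12).
\end{equation*}
Both forms are symmetric, so $x$ and $y$ may be exchanged. Interpolation proves (iv) for $t,t'\ge0$, and inverse estimates cover negative indices.

\medskip\noindent\emph{Proof of (v).}
Let $\widehat R=R/(\tau h^2)$, and define $\phi_h\in W_h$ by $B\widehat RB^T\phi_h=p$. Then
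\begin{equation}\label{eq:Mh}
\tau h^2(M_0x,y)=(\widehat R^{-1}u,v)+(B^T\phi_h,v)-(\phi_h,q).
\end{equation}
Put $N=h^s\|x\|_{s-1}$ and $g_h=B^T\pi\phi$. By the choice of $s$, $h^s\|\nabla\phi\|_{H^s}\lesssim N$. By (A4) and the inverse estimate, $\|(\widehat R^{-1}-I)u\|\lesssim h\|u\|_A\lesssim N$. Expanding $v$ in its nodal basis and using \eqref{eq:strip} and \eqref{eq:means}, we find
\begin{equation}\label{eq:v1}
|(\widehat R^{-1}u,v)-(u,v)_\Omega|+|(g_h,v)-(\nabla\phi,v)_\Omega|\lesssim N\|v\| .
\end{equation}

The averaging map that takes $\nabla\phi$ to $g_h$ is defined for all vector fields. It is bounded from $L^2$ to $\|\cdot\|$ and from $H_0^1$ to $\|\cdot\|_A$. Since $[L^2,H_0^1]_s=H^s$, (A4) and interpolation give $\|(\widehat R-I)g_h\|\lesssim N$. For $r\in W_h$,
\begin{equation*}
(\widehat R(B^T\phi_h-g_h),B^Tr)=(p,r-r^\flat)_\Omega+\bigl[(\nabla\phi,\nabla r^\flat)_\Omega-(g_h,B^Tr)\bigr]+((I-\widehat R)g_h,B^Tr).
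\end{equation*}
Each of the three terms is $O(N\|B^Tr\|)$. For the first, use \eqref{eq:flat} and $h\|p\|\lesssim N$. For the second, expand $\nabla r^\flat$ as in \eqref{eq:quad} and use \eqref{eq:strip} and \eqref{eq:means}. The third was just estimated. Taking $r=\phi_h-\pi\phi$ gives
\begin{equation}\label{eq:v2}
\|B^T(\phi_h-\pi\phi)\|\lesssim N .
\end{equation}
Finally, $\langle\phi,q\rangle=(\pi\phi,q)$, and $|(\phi_h-\pi\phi,q)|\lesssim N\|q\|_{H^{-1}_\diamond}$ by \eqref{eq:v2} and (i). Combining this with \eqref{eq:Mh}--\eqref{eq:v2} proves (v). \qed

%=====================================================================
\end{document}
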